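\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Proximal Identification without Completeness or $U$-Relevance under Any Number of Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal inference uses negative controls to adjust for unmeasured confounding. It asks that the negative controls be as rich as the confounders (completeness) and miss none of them ($U$-relevance). Cobzaru and colleagues computed the bias that results when these assumptions fail in a linear structural equation model, as a basis for sensitivity analysis. We show that, in additive structural models with a binary treatment, the effect remains point identified when both assumptions fail. Under support and regularity conditions, two scalar negative controls identify a constant effect as soon as they are associated with treatment. There may be any unknown finite number of independent confounders. They may act nonlinearly on the outcome and drive treatment in any way, and some may affect neither negative control. In linear models one negative control suffices, under a condition on its joint distribution with treatment, and we give an estimator that needs no bound on the number of confounders. For bounded confounders we also allow either dependence among them or effect modification.
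\end{abstract}

\section{Introduction}

Negative controls can reveal unmeasured confounding, and proximal inference uses a pair of them to remove it \cite{miao,tchetgen}. The second step is much more demanding than the first. It requires that the negative controls respond to every unmeasured confounder and carry enough variation to distinguish among them. Subject matter knowledge seldom supports either requirement, because the analyst rarely knows how many confounders there are.

Cobzaru, Welsch, Finkelstein, Ng and Shahn \cite{cobzaru} studied both failures in a linear structural equation model (LSEM) with a binary treatment and independent Gaussian confounders. They found that the proximal estimator can be arbitrarily more biased than an unadjusted comparison. Their bias formulas involve the loadings of the unmeasured variables, for which they suggest specifying a distribution. Behind this lies a more basic question. When the assumptions fail, is the effect lost, or does the estimator fail to use information that the data still contain?

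Other work compares the biases of competing estimators \cite{huang} or gives bounds \cite{ghassami}. Point identification has been obtained by replacing completeness with the existence of latent bridge functions \cite{kallus}, or with other forms of completeness \cite{jung,vollmer}. These identification results still need the proxies to account for all of the confounding. The closest result to ours is due to Tramontano et al.\ \cite{tramontano}, who extend \cite{kivva} and identify an effect from one proxy of several confounders. They assume a linear equation for the treatment, non-Gaussian disturbances, generic parameters, and a given number of confounders, each of which affects the proxy. With a linear treatment equation, a confounder that affects only treatment and outcome destroys identification \cite{saleh}.

In this paper we show that a binary treatment behaves differently. Its effect can be identified with no model for treatment assignment, with an unknown number of confounders, and in the presence of confounders that the negative controls miss entirely. Additive structure takes the place of completeness and $U$-relevance. The results are thus related to identification without instruments in econometrics \cite{gao,heckman,lewbel}, where the identifying variation comes from observed exogenous covariates. Here the corresponding variables are latent and outnumber their measurements.

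Section 2 fixes notation and records a basic identity. Section 3 describes the violations we allow. Sections 4 and 5 contain the identification results, and Section 6 treats estimation. Section 7 discusses implications and limitations. Proofs are in the appendices.

\section{Identification of the Average Causal Effect}

\subsection{Definitions and Assumptions}

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome, and $Y(a)$ the potential outcomes. The target is the average causal effect (ACE) $\psi=\E[Y(1)-Y(0)]$. We write $U$ for unmeasured confounders and $V$ for the negative controls in use, either a pair $(Z,W)$ or a negative control outcome $W$ alone. Observed covariates $X$ are suppressed, since each identification result can be applied within their levels. Two assumptions are maintained throughout.

\begin{assumption}{\textnormal{(Consistency)}}\label{a:cons}
$Y=Y(A)$, and $0<\PP(A=1)<1$.
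\end{assumption}

\begin{assumption}{\textnormal{(Negative controls)}}\label{a:nc}
$V$ is not affected by $A$.
\end{assumption}

A \emph{model} is a class of data generating processes (DGPs). A \emph{rival} of the true DGP is a member of the model with the same law of $(V,A,Y)$, and we mark its components with a tilde. The ACE is \emph{identified} if $\tilde\psi=\psi$ for every rival. A rival may have a different number of confounders, different latent distributions and a different treatment mechanism. Hypotheses beyond membership in the model are imposed on the true DGP only.

We write $\phi_T$ for the characteristic function of a random vector $T$, and likewise $\phi_\nu$ for a finite measure $\nu$. We say that $T$ has an \emph{exponential moment} if $\E[e^{c|T|}]<\infty$ for some $c>0$.

\subsection{What a Binary Treatment Reveals}

Suppose that $Y(1)-Y(0)=\psi$, and let $F(s,t)=\E[e^{i(s^TV+tY(0))}]$.

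\begin{lemma}\label{l:wrap}
If a rival has constant effect $\tilde\psi$ and $\delta=\psi-\tilde\psi\ne0$, then
\begin{equation}\label{eq:wrap}
\tilde F(s,t)-F(s,t)=(e^{i\delta t}-1)\,\E\big[Ae^{i(s^TV+tY(0))}\big].
\end{equation}
In particular, with $h=2\pi/\delta$, we have $\tilde F(\cdot,kh)=F(\cdot,kh)$ for every integer $k$.
\end{lemma}

This is immediate from $Y-\tilde\psi A=Y(0)+\delta A$. It says that two explanations of the data agree on the law of $V$ and $Y(0)$ modulo $\delta$, however treatment is assigned. The work lies in undoing the reduction modulo $\delta$ when the confounders cannot be recovered from $V$.

\section{Violation Settings}

Two violations are singled out in \cite{cobzaru}. In the first, the negative controls have too many latent causes, so completeness fails. In the second, a common cause of $A$ and $Y$ affects neither negative control, so $U$-relevance fails. We allow both at once.

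For the first, we place no bound on the dimension of $U$. For the second, every outcome equation below contains an additive term $\xi$ that is independent of the variables generating $V$. This term collects the outcome noise and the contribution of all confounders that the negative controls miss. \emph{Treatment may depend on $\xi$.} We use a condition familiar from deconvolution.

\begin{assumption}{\textnormal{(Nonvanishing characteristic function)}}\label{a:xi}
$\phi_\xi$ has no real zeros.
\end{assumption}

It holds for normal, Laplace, logistic, gamma and Student distributions, and for sums of independent variables with these laws.

\section{Identification in Arbitrary Dimension with a Constant Effect}

\subsection{Two Negative Controls and a Nonlinear Outcome}

Consider data generated by
\begin{equation}\label{eq:add}
\begin{split}
Z&=\textstyle\sum_{j=1}^p\theta_jU_j+\eta_1+\epsilon_1,\\
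W&=\textstyle\sum_{j=1}^p\mu_jU_j+\eta_2+\epsilon_2,\\
Y(a)&=\psi a+\textstyle\sum_{j=1}^pf_j(U_j)+\eta_3+\xi .
\end{split}
\end{equation}
The model consists of all such DGPs, for all $p\ge0$, with the following properties.
\begin{itemize}
\item[1)] $U_1,\dots,U_p$, $\eta=(\eta_1,\eta_2,\eta_3)$, $\epsilon_1$, $\epsilon_2$ and $\xi$ are mutually independent. The vector $\eta$ is Gaussian with any covariance matrix, possibly zero. The laws of $\epsilon_1,\epsilon_2,\xi$ are arbitrary.
\item[2)] Each $U_j$ has an exponential moment, its support is an interval other than $\R$, and $f_j$ is continuous on that interval.
\item[3)] The vectors $\lambda_j=(\theta_j,\mu_j)^T$ have nonzero entries and are pairwise non-proportional.
\end{itemize}
The conditional law of $A$ given all the latent variables is unrestricted. In particular, $Z$ may cause $A$, and positivity is not required. The vector $\eta$ represents any number of Gaussian confounders entering linearly, as in \cite{cobzaru}. The $U_j$ may have, for example, beta, gamma or truncated normal laws.

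\begin{theorem}\label{t:add}
Under model \eqref{eq:add} and Assumption \ref{a:xi}, the ACE is identified whenever $A$ is not independent of $(Z,W)$.
\end{theorem}

The proof is in Appendix \ref{app:add}. An association between treatment and a negative control outcome is the usual signal that confounding is present. In model \eqref{eq:add}, that signal also guarantees that all of the confounding can be removed, including the part that the negative controls do not measure.

\subsection{One Negative Control in a Linear Model}

When the outcome equation is linear, we can discard $Z$, the support and moment conditions, and the condition on the loadings. Let $W\in\R^d$, where $d=1$ is allowed, and consider
\begin{equation}\label{eq:lin}
W=\sum_{j=1}^JS_j,\qquad Y(a)=\psi a+\sum_{j=1}^Jc_j^TS_j+\xi .
\end{equation}
Here $S_1,\dots,S_J\in\R^d$ and $\xi$ are mutually independent. The number $J$, the vectors $c_j$, the latent distributions and the treatment mechanism are arbitrary. This model contains every LSEM
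\begin{equation}\label{eq:lsem}
W=\mu_0+\mu_u^TU+\epsilon_2,\qquad Y(a)=\gamma_0+\psi a+\gamma_u^TU+\epsilon_3
\end{equation}
in which $U_1,\dots,U_p,\epsilon_2,\epsilon_3$ are independent. Each $U_j$ that affects $W$ gives one summand, $\mu_0+\epsilon_2$ gives another, and the other components of $U$ go into $\xi$. Model \eqref{eq:lin} also allows dependence within blocks of confounders, provided that the loadings on $W$ within each block are linearly independent.

When $\phi_W$ has no zeros, define the observable function
\[
\rho(s)=\frac{\E[Ae^{is^TW}]}{\E[e^{is^TW}]},\qquad s\in\R^d .
\]
It is constant exactly when $A\indep W$. For $v\in\R^d$, let $M_v\rho(s)=\int_0^1\rho(s+xv)\,dx$ be its moving average along $v$.

\begin{assumption}{\textnormal{(Aperiodic association)}}\label{a:aper}
$\phi_W$ has no real zeros, and $M_{v_1}\cdots M_{v_k}\rho$ is nonconstant for all $k\ge0$ and $v_1,\dots,v_k\in\R^d$.
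\end{assumption}

This is a condition on the law of $(A,W)$ alone. It asks for an association between $A$ and $W$, and it excludes cases such as a periodic $\rho$.

\begin{theorem}\label{t:lin}
Under model \eqref{eq:lin} and Assumptions \ref{a:xi} and \ref{a:aper}, the ACE is identified.
\end{theorem}

The next result shows that Assumption \ref{a:aper} holds widely. Both results are proved in Appendix \ref{app:lin}.

\begin{proposition}\label{p:aper}
Suppose that $\phi_W$ has no real zeros.
\begin{itemize}
\item[(i)] If $W$ is nondegenerate Gaussian, Assumption \ref{a:aper} holds if and only if $A$ is not independent of $W$.
\item[(ii)] If $d=1$, it holds when $\rho$ is not polynomially bounded, and also when $\rho$ is nonconstant with a finite limit at $+\infty$.
\item[(iii)] In \eqref{eq:lsem} with $d=1$, let $\PP(A=1\mid U,\epsilon_2,\epsilon_3)=e(U)$. Suppose that some $U_j$ affecting $W$ has a smooth density with integrable derivatives of all orders. Then the propensity scores $e$ for which Assumption \ref{a:aper} fails lie in a meagre linear subspace of $L^\infty(\PP_U)$.
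\end{itemize}
\end{proposition}

\begin{corollary}\label{c:source}
In the LSEM of \cite[Section 5]{cobzaru}, the ACE is identified from $(X,W,A,Y)$ whenever $\alpha_u^T\mathrm{Var}(U\mid X)\mu_u\ne0$, where $\alpha_u$ is the coefficient of $U$ in the logistic propensity score. This holds for every dimension of $U$, against all rivals that satisfy \eqref{eq:lin} given $X$.
\end{corollary}

Indeed, given $X$, the vector $U$ is an affine function of independent normal variables, and $W$ is Gaussian. By Stein's identity, $\mathrm{Cov}(A,W\mid X)$ is a positive multiple of the vector in the corollary, so Proposition \ref{p:aper}(i) applies. The bias in \cite[Theorem 6]{cobzaru} is therefore determined by the observed law. Since $Z$ is not used, it may be affected by treatment, as it is in that paper.

\begin{remark}\label{r:gauss}
If rivals were also required to have Gaussian confounders, the corollary would follow from a classical argument: $\E[Y\mid W]$ equals $\psi\E[A\mid W]$ plus an affine function, and $\E[A\mid W]$ is not affine (compare \cite{gao,heckman}). That argument is unavailable in \eqref{eq:lin}, where $\E[Y(0)\mid W]$ is in general an unknown nonlinear function.
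\end{remark}

Assumption \ref{a:aper} fails for integer-valued $W$. A weaker conclusion covers this case and needs neither Assumption \ref{a:xi} nor \ref{a:aper}. For $N\ge2$, let $\I_N$ be the set of laws on $\R^2$ that are convolutions of $N$ laws, each carried by a line. For $d=1$, a value $\beta$ is the ACE of a rival in \eqref{eq:lin} exactly when the law $P_\beta$ of $(W,Y-\beta A)$ belongs to some $\I_N$. Under \eqref{eq:lsem}, $P_\psi\in\I_{p+2}$.

\begin{theorem}\label{t:finite}
Let $W$ be scalar with an exponential moment. If the laws of $W$ given $A=1$ and given $A=0$ are not translates of each other, then $\{\beta:P_\beta\in\I_N\}$ is finite for every $N$.
\end{theorem}

The proof is in Appendix \ref{app:finite}.

\subsection{Why the Conditions Are Needed}

\paragraph{Association with the negative controls:} Let $W=bA+S$, with $A,S,Y$ independent. Then
\[
(W,Y-\beta A)=(b,-\beta)A+(S,0)+(0,Y)
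\]
has a law in $\I_3$ for every $\beta$. Thus the exception in Theorem \ref{t:finite} is exact as a condition on the law of $(A,W)$. Here $\rho$ is periodic, so association alone would not suffice in Theorem \ref{t:lin}. Similarly, if $(A,Y)$ is independent of the variables generating $(Z,W)$ in \eqref{eq:add}, taking $\xi=Y-\beta A$ fits the data for every $\beta$. The association condition in Theorem \ref{t:add} is therefore exact in the same sense.

\paragraph{Assumption \ref{a:xi}:} Let $U$ have density $2(1-u)$ on $[0,1]$, and let $Z=U+\epsilon_1$ and $W=U+\epsilon_2$ with normal errors. Let $\xi$ be uniform on $[0,1]$, $A=1\{\xi<U\}$, and $Y(a)=\xi$. Given $U$, the variable $Y+A$ is uniform on $[U,U+1]$. Hence $Y=-A+U+\tilde\xi$, with $\tilde\xi$ independent of $(U,\epsilon_1,\epsilon_2)$, and the effects $0$ and $-1$ both fit the data. All other hypotheses of Theorems \ref{t:add} and \ref{t:lin} hold, because $\im\phi_U(s)=2(s-\sin s)/s^2\ne0$ for $s\neq0$, $\rho(0)=1/3$, and $\rho(s)\to0$ as $s\to\infty$.

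\paragraph{Discreteness of the treatment:} If $A$ were a linear combination of the independent variables in \eqref{eq:lsem} and an independent error, then $Y-\beta A$ would be such a combination for every $\beta$. Every effect would fit the data.

\section{Identification for Bounded $U$ with Dependence or Confounder-Treatment Interaction}

For bounded confounders we can allow dependent components, nonlinear proxies and a varying effect. Consider
\begin{equation}\label{eq:bdd}
\begin{split}
(Z,W)^T&=g(U)+(\epsilon_1,\epsilon_2)^T,\\
Y(a)&=f(U)+a\,\tau(U)+\xi,\\
\PP(A=1\mid U,\xi,\epsilon_1,\epsilon_2)&=\pi(U,\xi).
\end{split}
\end{equation}
The model consists of all such DGPs with the following properties.
\begin{itemize}
\item[1)] $U,\epsilon_1,\epsilon_2,\xi$ are mutually independent. The functions $\phi_{\epsilon_1},\phi_{\epsilon_2}$ have no real zeros, and $\xi$ has mean zero and an exponential moment.
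\item[2)] $U$ has compact support $\U\subset\R^p$, for any $p$. The functions $g,f,\tau$ and $\pi(\cdot,x)$, for each $x$, are continuous on $\U$.
\item[3)] The set $\K=g(\U)\subset\R^2$ has a connected boundary, and each $v\in\partial\K$ has a unique preimage $u(v)\in\U$. Each coordinate attains its maximum over $\K$ at a single point.
\end{itemize}
Property 3 does not limit the dimension. It holds when $\U$ is an ellipsoid and $g$ is linear of rank two. It also holds when $\U$ is a box and $g(u)=\sum_j\lambda_ju_j$, with loadings as in \eqref{eq:add}. To see this, note that a supporting line of $\K$ fixes every $u_j$ at an endpoint, except possibly the one whose loading is parallel to the line. In this case the set $\Gamma=u(\partial\K)$ contains an edge of the box in every coordinate direction.

Let $e(u)=\E[\pi(u,\xi)]$ be the propensity score given $U=u$.

\begin{theorem}\label{t:bdd}
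Under model \eqref{eq:bdd} and Assumption \ref{a:xi}, suppose that $0<e<1$ and that $e$ is not constant on $\Gamma=u(\partial\K)$. Then the function $v\mapsto\tau(u(v))$ on $\partial\K$ is identified, up to a translation of $\K$. The ACE is identified in each of the following submodels:
\begin{itemize}
\item[(i)] $\tau$ is constant, with no further restriction on $f$, $g$ or the law of $U$;
\item[(ii)] the $U_j$ are independent with interval supports, $g(u)=\sum_j\lambda_ju_j$ with loadings as in \eqref{eq:add}, and $\tau(u)=\sum_j\tau_j(u_j)$, with no further restriction on $f$ or the $\tau_j$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:bdd}.

\begin{remark}
In case (ii), the conditions on $e$ hold for every logistic propensity score in $U$ and the missed confounders, provided that some $U_j$ has a nonzero coefficient. Case (ii) therefore covers the two violations in \cite[Section 4]{cobzaru}, including the interaction term, when the proxied confounders are bounded, the loadings are in general position and $Z$ is unaffected by treatment.
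\end{remark}

\section{Estimation under a Linear Model}

We return to \eqref{eq:lin} with scalar $W$, and suppose that $\psi$ lies in a known compact interval $B$. Let $F_\beta$ be the characteristic function of $(W,Y-\beta A)$, and let $\hat F_\beta$ be its empirical version from $n$ i.i.d.\ observations. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\R^2$. Identifying laws with their characteristic functions, define
\[
\hat D_N(\beta)=\inf_{G\in\I_N}\|\hat F_\beta-G\| .
\]
Let $\hat N$ be the least $N\ge2$ with $\min_B\hat D_N\le n^{-1/4}$, or $2$ if there is none. The estimator $\hat\psi$ is the smallest minimizer of $\hat D_{\hat N}$ over $B$.

Let $N_0$ be the least $N\ge2$ with $P_\psi\in\I_N$, and put $\rho(s,t)=\E[Ae^{i(sW+tY(0))}]/F_\psi(s,t)$. When $(W,Y)$ has finite moments of order $4N_0$, define
\[
H=\det\Big[\partial_s^{\,j+k}\partial_t^{\,4N_0-j-k}\{t\rho(s,t)\}\big|_{s=t=0}\Big]_{0\le j,k\le2N_0}.
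\]

\begin{theorem}\label{t:est}
Suppose that the hypotheses of Theorem \ref{t:lin} hold and that $W$ is scalar with an exponential moment.
\begin{itemize}
\item[(i)] $\hat\psi-\psi=O_P(n^{-1/(2m)})$ for some integer $m\ge1$ that depends on the DGP.
\item[(ii)] If $\E[|Y|^{4N_0}]<\infty$ and $H\ne0$, then $\hat\psi-\psi=O_P(n^{-1/2})$.
\item[(iii)] In \eqref{eq:lsem}, suppose that this moment is finite and that $(\mu_u^TU,\gamma_u^TU)$ has a density on $\R^2$. Then $H\ne0$ for a set of propensity scores $\PP(A=1\mid U,\epsilon_2,\epsilon_3)=e(U)$ that is open and dense in the $L^\infty$ norm.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:est}.

\begin{remark}
Since $\E\|\hat F_\psi-F_\psi\|^2\le1/n$, Markov's inequality shows that
\[
\{\beta:\hat D_{p+2}(\beta)\le(n\alpha)^{-1/2}\}
\]
covers $\psi$ with probability at least $1-\alpha$, for every $n$ and every LSEM \eqref{eq:lsem} with at most $p$ confounders. Coverage does not require identification. Reporting this set as $p$ grows gives a sensitivity analysis whose only parameter is the number of confounders.
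\end{remark}

\section{Discussion}

Violations of completeness and $U$-relevance can bias the proximal estimator severely while leaving the effect identified. In the arbitrary-dimension model of \cite{cobzaru}, the effect is identified whenever treatment is associated with the negative control outcome. Neither Gaussian confounders nor a logistic link is responsible for this, and Theorems \ref{t:add} and \ref{t:bdd} show that the phenomenon extends to nonlinear outcomes. For study design, the results put the emphasis on finding negative controls that are associated with treatment, even if they cannot be expected to capture every confounder.

Our models do not contain the nonparametric proximal model, and their assumptions are substantive. Confounders missed by the negative controls must enter additively, be independent of the others, and not modify the effect. Such equations are natural for quantitative outcomes and generally unsuitable for binary ones. We have not treated effect modification by unbounded confounders, which includes the Gaussian models of \cite{cobzaru} with a nonzero interaction.

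Identification also does not ensure precision. Theorem \ref{t:bdd} uses deconvolution and the boundary of a support, so slow rates should be expected \cite{khan}. We prove no rates for Theorems \ref{t:add} and \ref{t:bdd}. The rates in Theorem \ref{t:est} are pointwise, and we give no efficient algorithm for its nonconvex minimization. With Gaussian confounders and a single-index propensity score, $\rho(s,t)$ depends on one linear form and $H=0$. Only part (i) then applies, although an analyst willing to assume normality can use the regression in Remark \ref{r:gauss}. Practical estimators with optimal rates remain to be developed.

\newpage
\appendix
\noindent\textbf{\huge Appendices}

\section{Identification with Two Negative Controls}\label{app:add}

\subsection{Uniqueness of the factors}

The first step of the following proof is the classical differencing argument for linear forms in independent variables \cite{klr}. We need it for complex measures, and we need to remove the polynomial ambiguity that it leaves.

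\begin{lemma}\label{l:factor}
Let $\lambda_1,\dots,\lambda_p\in\R^2$ have nonzero entries and be pairwise non-proportional. Let $\nu_j,\tilde\nu_j$ be nonzero finite complex measures on $\R$. Suppose that each is carried by a half-line and that its total variation has an exponential moment. Suppose that near $s=0$,
\[
\prod_j\phi_{\nu_j}(\lambda_j^Ts)=k_1(s_1)k_2(s_2)e^{Q(s)}\prod_j\phi_{\tilde\nu_j}(\lambda_j^Ts),
\]
where $k_1,k_2$ are continuous without zeros and $Q$ is a polynomial of degree at most two. Then each $\tilde\nu_j$ is a constant multiple of a translate of $\nu_j$.
\end{lemma}

\begin{proof}
The transforms are analytic on a common strip $|\im z|<c$ and are not identically zero. Choose a disc in $\R^2$ on which the identity holds and no factor vanishes, and take continuous logarithms. Fix $j$ and apply $\partial_1^3\partial_2\prod_{l\ne j}(\lambda_l^\perp\cdot\nabla)$ in the sense of distributions, where $\lambda_l^\perp\ne0$ is orthogonal to $\lambda_l$. This removes all terms except the $j$th, on which it acts as a nonzero multiple of the derivative of order $p+3$. Thus $\phi_{\nu_j}=e^P\phi_{\tilde\nu_j}$ for a polynomial $P$, first on an interval and then on the whole strip.

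For $|y|<c$, the function $x\mapsto\phi_{\nu_j}(x+iy)$ is the transform of a nonzero finite measure on a half-line. Up to a factor of modulus one, it is the boundary function of a nonzero bounded analytic function on a half-plane. The logarithm of the modulus of such a function is absolutely integrable against $dx/(1+x^2)$ \cite[Chapter II]{garnett}. The same applies to $\tilde\nu_j$. Hence the polynomial $x\mapsto\re P(x+iy)$ is absolutely integrable against this weight, and so is constant. It follows that $\re P'=0$ on the strip. Therefore $P(z)=P(0)+ibz$ with $b$ real.
\end{proof}

\subsection{Proof of Theorem \ref{t:add}}

Suppose that a rival has $\delta=\psi-\tilde\psi\ne0$, and let $h=2\pi/\delta$. We show that $A\indep V$. Rescale the confounders so that every $\mu_j$ equals one. By adding confounders that are identically zero, we may assume that the two DGPs have the same list of loadings. Independence gives
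\begin{equation}\label{eq:factor}
F(s,t)=b(s)\,r(t)\,e^{-t\kappa^Ts}\prod_jF_j(\lambda_j^Ts,t),\qquad F_j(x,t)=\E[e^{i(xU_j+tf_j(U_j))}].
\end{equation}
Here $b$ is the characteristic function of $(\eta_1+\epsilon_1,\eta_2+\epsilon_2)$, $r=\phi_{\eta_3+\xi}$ has no zeros, and $\kappa=\mathrm{Cov}((\eta_1,\eta_2)^T,\eta_3)$. The rival has a factorization of the same form. Near the origin, $\tilde b/b$ has the form $k_1k_2e^Q$ of Lemma \ref{l:factor}.

\paragraph{Frequency $t=0$:} Lemmas \ref{l:wrap} and \ref{l:factor} show that the law of $\tilde U_j$ is a translate of the law $P_j$ of $U_j$. Absorb the translations into $\tilde f_j,\tilde\epsilon_1,\tilde\epsilon_2$, so that the laws are equal. The product in \eqref{eq:factor} is nonzero for a dense set of $s$, so $\tilde b=b$.

\paragraph{Frequency $t=h$:} The function $F(\cdot,h)=\tilde F(\cdot,h)$ is not identically zero, so $\tilde r(h)\ne0$. Apply Lemma \ref{l:factor} to the measures $e^{ihf_j}P_j$ and $e^{ih\tilde f_j}P_j$. Both have total variation measure $P_j$, and a probability measure is not a multiple of a nontrivial translate of itself. The translation in the lemma is therefore zero, and $e^{ih(\tilde f_j-f_j)}$ is constant $P_j$-almost everywhere. Since $\tilde f_j-f_j$ is continuous and the support of $P_j$ is an interval, $\tilde f_j-f_j$ is constant there. Absorb these constants into $\tilde\xi$.

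\paragraph{All frequencies:} We now have $\tilde F_j=F_j$, and hence
\[
\tilde F(s,t)=\frac{\tilde r(t)}{r(t)}\,e^{-t(\tilde\kappa-\kappa)^Ts}F(s,t)\quad\text{for all }s,t.
\]
Taking $t=h$ gives $\tilde\kappa=\kappa$. By \eqref{eq:wrap}, for small $t\ne0$,
\[
\E[Ae^{i(s^TV+tY(0))}]=c(t)F(s,t),
\]
where $c(t)$ does not depend on $s$. Setting $s=0$ shows that $c(t)\to\E[A]$ as $t\to0$. Thus $\E[Ae^{is^TV}]=\E[A]\phi_V(s)$ for all $s$, which means that $A\indep V$. \qed

\section{Identification with One Negative Control}\label{app:lin}

\subsection{From integer frequencies to a derivative}

\begin{lemma}\label{l:average}
Let $J\ge2$, let $\ell_1,\dots,\ell_J$ be continuous functions on $\R^d$, and let $b_1,\dots,b_J\in\R^d$. Suppose that $\sum_j\ell_j(s+kb_j)$ is constant in $s$ for each $k=0,\dots,J-1$. Then the distribution
\[
\Big(\prod_{l<j}M_{b_j-b_l}\Big)\sum_jb_j\cdot\nabla\ell_j
\]
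is constant.
\end{lemma}

\begin{proof}
Let $T_b\ell(s)=\ell(s+b)$ and $X_j=b_j\cdot\nabla$. All operators below are convolutions with compactly supported distributions. They commute and map constants to constants. Identities between them can be checked on the functions $e^{z^Ts}$, $z\in\C^d$, on which $X_j$ acts as multiplication by $x_j=b_j^Tz$ and $T_{kb_j}$ as multiplication by $e^{kx_j}$.

By the Hermite--Genocchi formula, the divided difference of $x\mapsto e^{kx}$ at $x_1,\dots,x_m$ is $k^{m-1}\int e^{k\sum_lw_lx_l}\,dw$. The integral is over the simplex $w_l\ge0$, $\sum_{l\le m}w_l=1$, and $0^0=1$. This divided difference is the multiplier of the operator $E_{km}=k^{m-1}\int T_{k\sum_lw_lb_l}\,dw$. Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
T_{kb_j}=\sum_{m=1}^JE_{km}\prod_{l<m}(X_j-X_l).
\end{equation}
Put $u_m=\sum_j\prod_{l<m}(X_j-X_l)\ell_j$. The hypothesis says that $\sum_mE_{km}u_m$ is constant for $k=0,\dots,J-1$. Multiplying by the adjugate of the matrix $E=(E_{km})$ shows that $(\det E)u_2$ is constant.

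Now take determinants of the multipliers in \eqref{eq:newton}. The left side is a Vandermonde matrix in the $e^{x_j}$. The matrix of products on the right is triangular with determinant $\prod_{l<j}(x_j-x_l)$. Thus, as entire functions of $x_1,\dots,x_J$, the multiplier of $\det E$ equals $\prod_{l<j}(e^{x_j}-e^{x_l})/(x_j-x_l)$. That is,
\[
\det E=\prod_{l<j}T_{b_l}M_{b_j-b_l}.
\]
Finally, $u_1=\sum_j\ell_j$ is constant, so $u_2=\sum_jX_j\ell_j$. Undoing the translations proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:lin}}

Suppose that a rival has $\delta\ne0$, and let $h=2\pi/\delta$. By adding summands that are identically zero, we may assume that the two DGPs have the same list $c_1,\dots,c_J$, with $J\ge2$. Since $\phi_W=\prod_j\phi_{S_j}=\prod_j\phi_{\tilde S_j}$ has no zeros, no factor has a zero. Let $\ell_j$ be the continuous logarithm of $\phi_{\tilde S_j}/\phi_{S_j}$ with $\ell_j(0)=0$, and put $L(s,t)=\sum_j\ell_j(s+tc_j)$. Then $L(\cdot,0)=0$, and \eqref{eq:wrap} gives
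\begin{equation}\label{eq:ratio}
\frac{\phi_{\tilde\xi}(t)}{\phi_\xi(t)}\,e^{L(s,t)}=1+(e^{i\delta t}-1)\rho(s,t),
\end{equation}
where $\rho(s,t)=\E[Ae^{i(s^TW+tY(0))}]/F(s,t)$ is continuous and $\rho(s,0)=\rho(s)$.

Divide \eqref{eq:ratio} by its value at $s=0$, take logarithms, and let $t\to0$. Locally uniformly in $s$,
\[
\{L(s,t)-L(0,t)\}/t\ \longrightarrow\ i\delta\{\rho(s)-\rho(0)\}.
\]
On the other hand, $L(\cdot,t)/t\to\sum_jc_j\cdot\nabla\ell_j$ in the sense of distributions. Hence $\sum_jc_j\cdot\nabla\ell_j$ differs from $i\delta\rho$ by a constant.

For $t=kh$ with $k$ an integer, the right side of \eqref{eq:ratio} equals one. By continuity, $L(\cdot,kh)$ is constant. Lemma \ref{l:average} with $b_j=hc_j$ now shows that an iterated moving average of $\rho$ is constant. This contradicts Assumption \ref{a:aper}. \qed

\subsection{Proof of Proposition \ref{p:aper}}

\paragraph{Part (i):} If $A\indep W$, then $\rho$ is constant. For the converse, an affine change of variables lets us assume that $W$ is standard normal. Let $\varphi$ be its density, extended to an entire function, and let $e(w)=\E[A\mid W=w]$. Then $\rho(s)=\int e(w)\varphi(w-is)\,dw$.

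An iterated moving average has the form $\int\rho(s+v)\,\nu(dv)$ for a compactly supported probability measure $\nu$. If it equals a constant $c$, then
\[
\int\{e(w)-c\}K(w-z)\,dw=0,\qquad K(w)=\int\varphi(w-iv)\,\nu(dv),
\]
for $z\in i\R^d$, and hence by analyticity for $z\in\R^d$. The Fourier transform of $K$ is $e^{-|\omega|^2/2}\int e^{-\omega^Tv}\nu(dv)>0$. By Wiener's Tauberian theorem, the translates of $K$ span a dense subspace of $L^1$. So $e=c$ almost everywhere, and $A\indep W$.

\paragraph{Part (ii):} Suppose that $\rho$ is nonconstant and that Assumption \ref{a:aper} fails. Differentiating gives $\Delta_{v_1}\cdots\Delta_{v_k}\rho=0$ for some $k\ge1$ and nonzero $v_l$, where $\Delta_v=T_v-1$. A continuous function with a polynomially bounded difference is polynomially bounded, by telescoping. By induction, $\rho$ is polynomially bounded.

Suppose also that $\rho$ has a finite limit at $+\infty$. If $k\ge2$, then $\Delta_{v_2}\cdots\Delta_{v_k}\rho$ is periodic and tends to zero, so it vanishes. Repeating this argument shows that $\rho$ is periodic. Having a limit, it is constant, a contradiction.

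\paragraph{Part (iii):} Put $S=\mu_u^TU$. Then $\rho(s)=\E[e(U)e^{isS}]/\phi_S(s)$ is linear in $e\in L^\infty$. Testing on $\cos(sS)$ and $\sin(sS)$ shows that this functional has norm at least $1/(2|\phi_S(s)|)$, which grows faster than every power of $|s|$. By the Banach--Steinhaus theorem, the set of $e$ with $\sup_s|\rho(s)|/(1+|s|)^k<\infty$ is meagre for each $k$. The union of these sets is a meagre linear subspace, and part (ii) applies outside it. \qed

\section{Finiteness of the Identified Set}\label{app:finite}

Membership in $\I_N$ implies a rank condition, in the spirit of the cumulant conditions of \cite{schkoda,tramontano}. We show that this condition fails for large $|\beta|$ and then use analyticity in $\beta$.

Let $\Phi_a(s,t)=\E[1\{A=a\}e^{i(sW+tY)}]$, so that $F_\beta=\Phi_0+e^{-i\beta t}\Phi_1$. Choose $r\in(0,1/4)$ so that $|\Phi_a-\PP(A=a)|\le\PP(A=a)/4$ for $|s|,|t|\le r$ and $a=0,1$. For $R\ge1$, let $\Omega_R=\{|s|<r,\ |t|<r/R\}$. On $\Omega_R$ we have $\re F_\beta\ge1/4$ whenever $|\beta|<2R$. All logarithms below are principal.

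Call a continuous function \emph{$N$-degenerate} on an open set if it is annihilated there, as a distribution, by $q(\partial_s,\partial_t)$ for some nonzero complex homogeneous polynomial $q$ of degree $N$. We use two facts.
\begin{itemize}
\item[(a)] If $G\in\I_N$ and $\re G>0$ on $\Omega_R$, then $\log G$ is $N$-degenerate there. Indeed, it is a linear function plus a sum of $N$ functions of one linear form each, so a product of $N$ directional derivatives annihilates it.
\item[(b)] A continuous local $L^2$ limit of $N$-degenerate functions is $N$-degenerate. To see this, normalize the polynomials $q$ and pass to a convergent subsequence.
\end{itemize}

\begin{lemma}\label{l:large}
Under the hypotheses of Theorem \ref{t:finite}, for all sufficiently large $|\beta|$, the function $\log F_\beta$ is not $N$-degenerate on $\Omega_{|\beta|}$.
\end{lemma}

\begin{proof}
Suppose that it is $N$-degenerate along a sequence with $|\beta|\to\infty$. Substitute $t=-x/\beta$. By (b), $\log\{\Phi_0(s,0)+e^{ix}\Phi_1(s,0)\}$ is annihilated on $|s|,|x|<r$ by some $q(\partial_s,\partial_x)$. Differentiating in $x$, so is
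\[
\frac{\zeta(s)e^{ix}}{1+\zeta(s)e^{ix}},\qquad\text{where }\zeta(s)=\frac{\Phi_1(s,0)}{\Phi_0(s,0)} .
\]
Our choice of $r$ ensures that $\re(\zeta e^{ix})>0$ for complex $x$ with $|\re x|<r$. After integration against a test function of $s$, the equation therefore extends analytically to this strip. For large $\im x$ we may expand in powers of $e^{ix}$, which gives
\[
q(\partial_s,ik)\,\zeta^k=0\qquad\text{for all }k\ge1 .
\]
The case $k=1$ is a nontrivial differential equation with constant coefficients, so $\zeta$ is smooth. For fixed $s$, the expression $\zeta^{-k}q(\partial_s,ik)\zeta^k$ is a polynomial in $k$, and its coefficient of $k^N$ is $q(\zeta'/\zeta,i)$. This coefficient must vanish.

The continuous function $\zeta'/\zeta$ thus takes finitely many values and is constant. Since $\zeta(-s)=\overline{\zeta(s)}$, we get $\Phi_1(s,0)=\zeta(0)e^{ibs}\Phi_0(s,0)$ near zero, with $b$ real. The exponential moment extends this to all real $s$. The two conditional laws of $W$ are then translates, a contradiction.
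\end{proof}

\paragraph{Proof of Theorem \ref{t:finite}:} By (a) and Lemma \ref{l:large}, the set $\{\beta:P_\beta\in\I_N\}$ lies in $(-R,R)$ for all large $R$. For such $R$, the $N+1$ distributions $\partial_s^j\partial_t^{N-j}\log F_R$ are linearly independent on $\Omega_R$. Hence there are test functions $\chi_0,\dots,\chi_N$ supported in $\Omega_R$ such that
\begin{equation}\label{eq:det}
\Lambda(G)=\det\Big[\int(\log G)\,\partial_s^j\partial_t^{N-j}\chi_k\,ds\,dt\Big]_{0\le j,k\le N}
\end{equation}
is nonzero at $G=F_R$. The function $\beta\mapsto\Lambda(F_\beta)$ is real analytic on $(-2R,2R)$ and not identically zero. It has finitely many zeros in $[-R,R]$, and by (a) it vanishes whenever $P_\beta\in\I_N$. \qed

\section{Identification for Bounded $U$}\label{app:bdd}

We prove Theorem \ref{t:bdd} in four steps. The first is a compact-support case of the deconvolution theorem of \cite{gassiat}, for which we include a proof.

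\paragraph{Removing the proxy errors:} Put $S=g(U)$, whose support is $\K$, and let $\Phi=\phi_S$. The functions $\Phi$ and $\tilde\Phi$ are entire of exponential type. Near the origin of $\R^2$, equality of the laws of $V$ shows that $\Phi/\tilde\Phi$ is a function of $s_1$ times a function of $s_2$. Hence, on all of $\C^2$,
\begin{equation}\label{eq:cross}
\Phi(s_1,s_2)\tilde\Phi(s_1,0)\tilde\Phi(0,s_2)=\tilde\Phi(s_1,s_2)\Phi(s_1,0)\Phi(0,s_2).
\end{equation}
For $z\in\C$, the function $\Phi(z,\cdot)$ is the transform of the measure $C\mapsto\E[e^{izS_1}1\{S_2\in C\}]$. This measure is nonzero. Indeed, when $S_2$ is close to its maximum, $S_1$ is uniformly close to a constant, by property 3 and compactness. The same holds for $\tilde\Phi$.

We can therefore choose $s_2$ so that $\Phi$ and $\tilde\Phi$ are nonzero at both $(z,s_2)$ and $(0,s_2)$. By \eqref{eq:cross}, $\Phi(\cdot,0)$ and $\tilde\Phi(\cdot,0)$ vanish to the same order at $z$. As $z$ is arbitrary, Hadamard's factorization theorem shows that their ratio is $e^{ib_1s_1}$, and $b_1$ is real by conjugate symmetry. The same argument applies to the second coordinate. By \eqref{eq:cross}, the law of $\tilde S$ is a translate of that of $S$.

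Absorb the translation into the rival's errors. Then $\tilde\K=\K$, and the error laws agree because $\Phi\neq0$ on a dense subset of $\R^2$. The errors are independent of $(S,A,Y)$ and their characteristic functions have no zeros. Dividing by them shows that the two DGPs give the same law of $(S,A,Y)$.

\paragraph{Passing to the boundary:} Let $Q_u$ be the law of $(A,Y)$ obtained by setting $U=u$ in \eqref{eq:bdd}. By dominated convergence, $Q_u$ is weakly continuous in $u$. Fix $v\in\partial\K$. The event $|S-v|<x$ has positive probability for every $x>0$. By compactness and uniqueness of the preimage, it confines $U$ to a neighborhood of $u(v)$ that shrinks as $x\to0$. The conditional law of $(A,Y)$ given this event thus converges to $Q_{u(v)}$. It follows that $Q_{u(v)}=\tilde Q_{\tilde u(v)}$. The maps $u$ and $\tilde u$ are continuous, being inverses of continuous bijections between compact sets.

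\paragraph{Removing the missed confounders:} Write $\delta(v)=\tau(u(v))-\tilde\tau(\tilde u(v))$ and $e_v=e(u(v))$. Under the common law $Q_{u(v)}$, the rival's residual equals $\xi+\delta(v)A$ plus a constant. Both residuals have mean zero. Hence $\xi+\delta(v)(A-e_v)$ has the law of $\tilde\xi$. Let $r=\phi_{\tilde\xi}/\phi_\xi$, which is real analytic on $\R$. Whenever $\delta(v)\ne0$,
\begin{equation}\label{eq:phase}
r\big(2\pi k/\delta(v)\big)=\exp(-2\pi ik\,e_v)\qquad\text{for all integers }k .
\end{equation}
If $\delta$ is a nonzero constant, the case $k=1$ forces $e_v\in(0,1)$ to be constant, contrary to hypothesis.

If $\delta$ is not constant, its range contains an open interval of nonzero numbers, since $\partial\K$ is connected. Then \eqref{eq:phase} gives $r(2t)=r(t)^2$ on an interval, and so on $\R$. Comparing Taylor coefficients at zero shows that $\log r$ is linear there. Its slope is zero because the means agree, so $r\equiv1$. Now \eqref{eq:phase} contradicts $0<e_v<1$. We conclude that $\delta\equiv0$, which proves the first assertion and case (i).

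\paragraph{Additive effect modification:} In case (ii), normalize and merge the lists of loadings as in Appendix \ref{app:add}, and apply Lemma \ref{l:factor} to the law of $S$. After translating the $\tilde U_j$, the two DGPs have the same loadings and the same law of $U$, and hence $\tilde u=u$. The additive function $\tau-\tilde\tau$ vanishes on $\Gamma$, which contains an edge of $\U$ in every coordinate direction. Each of its summands is therefore constant, so $\tilde\tau=\tau$ on $\U$. Thus $\tilde\psi=\E[\tau(U)]=\psi$. \qed

\section{Convergence of the Estimator}\label{app:est}

We prove Theorem \ref{t:est}. Let $D_N(\beta)=\inf_{G\in\I_N}\|F_\beta-G\|$, a continuous function of $\beta$.

\paragraph{Zeros of $D_N$:} Suppose that $G_l\in\I_N$ and $\|G_l-F_\beta\|\to0$. Characteristic functions are bounded, so their integrals against Schwartz functions converge. The laws $G_l$ therefore converge weakly to $P_\beta$, and $G_l\to F_\beta$ locally uniformly.

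Convolution factors of a tight sequence of laws are tight after suitable translations \cite[Theorem III.2.2]{partha}. A weak limit of laws carried by lines is carried by a line. Passing to a subsequence gives $P_\beta\in\I_N$. By Theorem \ref{t:lin}, it follows that $D_N$ has no zero for $N<N_0$, and that $\psi$ is the only zero of $D_{N_0}$.

\paragraph{Consistency:} Let $\hat\Phi_a$ be the empirical version of $\Phi_a$ from Appendix \ref{app:finite}. Uniformly in $N$ and $\beta$,
\[
|\hat D_N(\beta)-D_N(\beta)|\le a_n:=\|\hat\Phi_0-\Phi_0\|+\|\hat\Phi_1-\Phi_1\|=O_P(n^{-1/2}).
\]
Since $B$ is compact, $\PP(\hat N=N_0)\to1$. On that event, $D_{N_0}(\hat\psi)\le2a_n$. Hence $\hat\psi\to\psi$ in probability. It remains to bound $D_{N_0}$ from below near $\psi$. From now on, $N=N_0$.

\paragraph{Part (i):} If the conditional laws of $W$ were translates, $\rho$ would be periodic or constant, contrary to Assumption \ref{a:aper}. We may therefore construct $\Lambda$ as in \eqref{eq:det}, with $R>|\psi|$.

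Let $\beta$ be close to $\psi$, and let $G\in\I_N$ be close to $F_\beta$ in norm. By the first paragraph, $G$ is uniformly close to $F_\psi$ on $\Omega_R$, so $\re G\ge1/8$ there. Consequently $\Lambda(G)=0$, and $|\log F_\beta-\log G|\le8|F_\beta-G|$ on $\Omega_R$. Taking the infimum over $G$ gives $|\Lambda(F_\beta)|\le C D_N(\beta)$ for a constant $C$. The analytic function $\beta\mapsto\Lambda(F_\beta)$ vanishes at $\psi$ to some finite order $m\ge1$. Thus $D_N(\beta)\ge c|\beta-\psi|^m$ near $\psi$ for some $c>0$, which proves (i).

\paragraph{Part (ii):} It suffices to prove the last inequality with $m=1$. If it fails, there are nonzero $\delta_l\to0$ and $G_l\in\I_N$ with $\|G_l-F_{\psi-\delta_l}\|=o(|\delta_l|)$. Since $F_{\psi-\delta}/F_\psi=1+(e^{i\delta t}-1)\rho(s,t)$,
\[
(\log G_l-\log F_\psi)/\delta_l\ \longrightarrow\ it\rho(s,t)\qquad\text{in }L^2(\Omega_R).
\]
The left side is $2N$-degenerate by fact (a) of Appendix \ref{app:finite}. By fact (b), some nonzero operator $\sum_{k=0}^{2N}q_k\partial_s^k\partial_t^{2N-k}$ annihilates $t\rho$. Apply $\partial_s^j\partial_t^{2N-j}$ for $j=0,\dots,2N$ and evaluate at the origin. This shows that $(q_k)$ is in the kernel of the matrix defining $H$, contrary to $H\ne0$.

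\paragraph{Part (iii):} The number $N_0$ does not depend on $e$. With $S=\mu_u^TU$ and $T=\gamma_u^TU$,
\[
\rho(s,t)=\E[e(U)e^{i(sS+tT)}]\big/\E[e^{i(sS+tT)}].
\]
This formula defines $H$ for all real $e\in L^\infty$, as a polynomial in the moments $\E[e(U)S^jT^k]$ with $j+k\le4N$. Because $(S,T)$ has a density, these monomials are linearly independent, and the moments can take any real values as $e$ varies.

In particular, some $e$ makes the Taylor polynomial of $\rho$ of order $4N$ equal to $(is)^{2N}(it)^{2N-1}$. The matrix defining $H$ is then antidiagonal with nonzero entries. So $H$ is a nonzero polynomial, and $\{H\ne0\}$ is open and dense in $L^\infty$. The set of propensity scores $\{0\le e\le1\}$ is the closure of its interior, which proves (iii). \qed

\end{document}
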